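# RATIOCYCLE: TWO-SIDED REGRET CONTROL FOR MINIMUM-COST FLOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A surrogate for decision-focused learning should bound decision regret without greatly overstating it. For minimum-cost flow (MCF) on $m$ arcs, the GapCycle theorem bounds regret by a residual-cycle hinge. That bound can be loose by an arbitrary factor on four arcs. We introduce RatioCycle, a family of capacity-weighted cycle losses that sharpens both inequalities of the theorem, and we prove a converse. When the true optimum is unique, the loss with $b$ cycles per subgradient is within a factor $O((m^2/b)\log^2 m)$ of the smallest valid bound based on the same margin vector, convex or not. This holds for every network and prediction, whatever the costs and capacities. We also prove a lower bound of $\Omega(m^2/b)$ for all convex bounds with $b$-cycle subgradients. The case $b=1$ needs one minimum-ratio-cycle computation. The case $b=m$ is SPO+, whose worst-case looseness is therefore $\widetilde\Theta(m)$. Network structure is essential: on general linear programs with $m$ inequalities, every convex bound can be loose by $2^{\Omega(\sqrt m)}$.

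# 1 INTRODUCTION

When arc costs are predicted and then passed to a flow solver, the prediction is judged by the true cost of the resulting flow. This regret is discontinuous in the prediction, so training usually minimizes an upper bound on it. SPO+ provides such a bound at the price of a downstream solve (Elmachtoub & Grigas, 2022). GapCycle provides one from a single minimum-mean cycle (Anonymous, 2027).

Neither guarantee says how much is lost in passing from regret to the bound. The loss can be severe. GapCycle ignores how much flow a cycle can carry, and it can prefer a prediction with arbitrarily large regret to one with regret one. Can a few residual cycles give a bound whose looseness depends only on the size of the network? If so, how small can that looseness be?

We answer both questions up to logarithmic factors. GapCycle and SPO+ are functions of a margin vector $h$, the prediction minus a multiple of the true cost. Among all regret bounds of this form there is a least one, $W(h)$. We compare losses with $W$ at every $h$. The main step concerns flow problems with two objectives. Their trade-off curve can have exponentially many breakpoints, yet we show that most of its rise occurs on $O(m\log^2m)$ dyadic scales.

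We contribute (i) a regret bound that implies the GapCycle theorem and improves it by an unbounded factor; (ii) a converse independent of all numerical data, which to our knowledge is new even for SPO+; and (iii) lower bounds that match the converse up to $O(\log^2m)$ for every number of cycles, together with an exponential lower bound for general linear programs.

# 2 RELATED WORK

**Decision-focused learning.** Elmachtoub & Grigas (2022) proved that SPO+ dominates regret, and the forward direction of our theorem uses their argument. Liu & Grigas (2021) proved calibration bounds for SPO+. Huang & Gupta (2024) build losses from the fact that decision cost is a directional derivative of the optimal value, which also underlies our Lemma 1. Our question is how far a convex upper bound must lie above the least valid one.

**Solver-free training.** The closest work is GapCycle (Anonymous, 2027), from which we take the setting, the margin vector and the use of residual cycles as a loss. MOM uses reduced-cost margins (Sun et al., 2023), LAVA uses adjacent vertices (Berden et al., 2026), and WISE uses a reweighted regression with a population excess-risk guarantee (Wan & Liu, 2026). We know of no pointwise converse for these methods.

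**Ratio cycles and parametric flows.** Giving a residual arc the inverse of its capacity as a length is Wallacher's (1989) idea. The resulting cycle estimates the optimality gap within a factor $m$; see Dadush et al. (2022, Lemma 2.4). Our comparison of the one-cycle loss with SPO+ is this known fact. The comparison with $W$ is the new part.

Parametric flow problems can have exponentially many breakpoints (Carstensen, 1983). On the other hand, a doubling sequence of positive subset sums of $m$ reals has length $O(m\log m)$; see Goemans et al. (2017). That fact suffices for unit capacities. In general, costs and capacities multiply, and direct counting gives quadratically many scales. We obtain a near-linear count by charging scales to the growth of strongly connected components. Treating very wide arcs as free is a familiar device from strongly polynomial algorithms (Orlin, 1993).

**Extended formulations.** Our example outside network flows combines reflection formulations (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2011) with the approximation of a logarithm by repeated square roots, as used by Fawzi et al. (2019).

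# 3 RATIOCYCLE

## 3.1 Problem Setting: Flows, Margins and Regret

Consider a directed multigraph with $m\ge2$ arcs and $n$ nodes, none isolated, so that $n\le 2m$. With node–arc incidence matrix $A$, its feasible flows form the nonempty polytope

$$\mathcal X=\{x\in\mathbb R^m: Ax=\beta,\ l\le x\le u\},\qquad U=\|u-l\|_1>0.$$

All data are arbitrary reals. Fix true costs $c$ and an optimum $x^\star$. The regret of a prediction, with ties broken in the worst way, is

$$R(\hat c)=\max\Big\{c^\top(\hat x-x^\star):\hat x\in\arg\min_{x\in\mathcal X}\hat c^\top x\Big\}.$$

The residual arc set $E_R$ contains a forward copy $e^+$ of capacity $u_e-x^\star_e$ and a reverse copy $e^-$ of capacity $x_e^\star-l_e$, whenever these capacities are positive. Write $\rho_r$ for the capacity of $r\in E_R$.

A *circulation* is a vector $y\ge0$ on $E_R$ that conserves flow. It is *feasible* if $y\le\rho$. Its displacement is $d(y)_e=y_{e^+}-y_{e^-}$, with absent copies counted as zero. Cycles are simple and directed. A cycle $C$ has incidence vector $\chi_C$ and direction $a_C=d(\chi_C)$. A maximum over no cycles is zero.

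As in GapCycle, let $r_v=\sqrt{\|v\|_2^2+\varepsilon_c^2}$ with $\varepsilon_c=10^{-8}$, and let $\bar v=v/r_v$. For a margin $\kappa>0$, put

$$h=\bar{\hat c}-\kappa\bar c,\qquad H(h)=\max_C\frac{[-a_C^\top h]_+}{|C|},\qquad S(h)=\max_{x\in\mathcal X}h^\top(x^\star-x).$$

The SPO+ loss is $S(2\hat c-c)$. The GapCycle theorem states that every predicted-cost optimizer $\hat x$ satisfies

$$c^\top(\hat x-x^\star)\le\frac{r_c}{\kappa}\|\hat x-x^\star\|_1H(h)\le\frac{r_c}{\kappa}\,UH(h).\tag{1}$$

## 3.2 The Least Regret Certificate

Set $\lambda=\kappa/r_c$, so that $h+\lambda c=\bar{\hat c}$. A bound $R(\hat c)\le(r_c/\kappa)\Psi(h)$ then reads $\lambda R(h+\lambda c)\le\Psi(h)$. This leads to the positively homogeneous function

$$W(h)=\sup_{\lambda>0}\lambda\,R(h+\lambda c).\tag{2}$$

We call $\Psi:\mathbb R^m\to\mathbb R$ a *certificate* if $\Psi\ge W$. It may depend arbitrarily on the network, on $c$ and on $x^\star$.

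Normalized predictions fill the open unit ball, so a small positive multiple of any pair $(h,\lambda)$ comes from some $(\hat c,\kappa)$. Hence a positively homogeneous function can replace $UH$ as the regret bound in (1), for all $\hat c$ and $\kappa$, exactly when it is a certificate. In this sense $W$ is the best possible right-hand side.

A certificate is *$K$-tight* if $\Psi(h)\le KW(h)$ for every $h$. No other certificate, however expensive, can then improve on it by more than a factor $K$ at any point. A *$b$-cycle certificate* is a convex certificate that has, at every point, a subgradient that is a linear combination of at most $b$ cycle directions.

## 3.3 Capacity-Weighted Cycle Loss

For an integer $1\le b\le m$ and $D\in[0,\infty]$, let $\mathcal Y_{b,D}$ be the polytope of circulations satisfying

$$y_r\le\frac mb\rho_r\quad(r\in E_R),\qquad \sum_r\frac{y_r}{\rho_r}\le m,\qquad \sum_r y_r\le D.\tag{3}$$

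The RatioCycle loss is

$$\Phi_{b,D}(h)=\max_{y\in\mathcal Y_{b,D}}-h^\top d(y).\tag{4}$$

It is convex and positively homogeneous in $h$. Keeping only the last constraint of (3) would give $DH(h)$.

## 3.4 Exact Cycle Separation

For $\omega\in[0,1]$, define

$$P_\omega(h)=\max_C\frac{[-a_C^\top h]_+}{\sum_{r\in C}\left(\frac{\omega}{U}+\frac{1-\omega}{m\rho_r}\right)}.$$

Evaluating $P_\omega$ takes one minimum-ratio-cycle computation, which is strongly polynomial (Megiddo, 1979). It requires no downstream MCF solve.

**Proposition 1** (Sparse subgradients and separation)**.**

1. *At every point, $\Phi_{b,D}$ has a subgradient spanned by at most $b+1$ cycle directions. If $D=\infty$, then $b$ directions suffice.*
2. *We have $P_0=\Phi_{1,\infty}$, $P_1=UH$, $\Phi_{1,U}=\min_\omega P_\omega$, and $P_{1/2}\le2\Phi_{1,U}$.*

# 4 THEORY

We first bound regret by the loss and the loss by $W$. We then show that the factor is nearly optimal. Appendix A contains the full proofs.

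## 4.1 Two-Sided Decision-Regret Control

Let

$$N_0=60m\log_2(2n),\qquad \Lambda=6N_0\ln\big(12mn^2(N_0+1)\big)=O(m\log^2m).$$

**Theorem 1** (Two-sided decision-regret control)**.** *Let $1\le b\le m$.*

*(a) Let $\kappa>0$ and $h=\bar{\hat c}-\kappa\bar c$. For every predicted-cost optimizer $\hat x$ and every finite $D\ge\|\hat x-x^\star\|_1$,*

$$c^\top(\hat x-x^\star)\le\frac{r_c}{\kappa}\Phi_{b,D}(h)\le\frac{r_c}{\kappa}\min\Big\{DH(h),\ \frac mbS(h)\Big\}.$$

*(b) Suppose $x^\star$ is the unique true-cost optimum. For every $h\in\mathbb R^m$ and $U\le D\le\infty$,*

$$W(h)\le S(h)\le\Phi_{b,D}(h)\le\frac mbS(h)\le\frac{m\Lambda}{b}W(h).$$

*Without uniqueness, this chain holds whenever $x^\star$ minimizes $h^\top x$ among the true-cost optima.*

The choices $D=\|\hat x-x^\star\|_1$ and $D=U$ sharpen the two inequalities of (1). The two-cycle certificate $\Phi_{1,U}$ never exceeds $UH$ and is $m\Lambda$-tight. The one-cycle certificate $P_{1/2}$ has both properties up to a factor two. At $b=m$, part (b) says that SPO+ is $\Lambda$-tight.

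**Proof sketch.** The difficult inequality is $S\le\Lambda W$. Let $\varphi(t)$ be the largest decrease of $h^\top x$ available at true regret at most $t$. This curve rises from $0$ to $S$, and it gains at most $W$ per unit of $\ln t$.

Now filter the residual graph by a capacity threshold and a cost threshold. If lowering the cost threshold preserves the relevant reachability relations, every cycle can be rerouted cheaply with almost the same gain. The curve is then nearly flat. Otherwise, either a strongly connected component doubles between two capacity thresholds, or a node gains a connection to a constant fraction of its component. There are only $O(m\log n)$ such events, and each occupies an interval of length $O(\log m)$ in $\ln t$. Appendices A.3–A.7 give the details.

**Corollary 1** (Training competes with every certificate)**.** *Consider finitely many instances $(z_i,c_i,x_i^\star)$ on the network, each with a unique optimum. Fix $\kappa>0$ and $D\ge U$, and let $h_i(f)$ be the margin vector of $f(z_i)$. If $\hat f$ minimizes $\sum_i r_{c_i}\Phi^{(i)}_{b,D}(h_i(f))$ over a class $\mathcal F$, then for any certificates $\Psi_i$,*

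$$\sum_iR_i(\hat f(z_i))\le\frac{m\Lambda}{b}\inf_{f\in\mathcal F}\sum_i\frac{r_{c_i}}{\kappa}\Psi_i(h_i(f)).$$

*Proof.* Bound each regret by its loss, use the minimality of $\hat f$, and apply $\Phi^{(i)}_{b,D}\le(m\Lambda/b)W_i\le(m\Lambda/b)\Psi_i$. □

## 4.2 Limits of Convex Certificates

**Theorem 2** (Matching lower bounds)**.** *For every $k\ge1$ there is an MCF instance with $m=5k$ arcs and a unique optimum on which every $K$-tight convex certificate has $K\ge m/10$. On the same instance, every $K$-tight $b$-cycle certificate has*

$$K\ge\frac{m^2}{50b}.$$

**Proof sketch.** When $k$ disjoint cycles become attractive together, a $b$-cycle subgradient must load their total weight onto at most $b$ of them. A second margin vector lets only those cycles gain, and spreads their gain over $k$ cost scales. Convexity keeps the certificate large there, although $W$ is small. See Appendix A.8.

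Table 1: Worst-case tightness over MCF instances with a unique optimum. The lower bounds in the last three rows apply to every certificate in the stated class.

| Certificate | Class | Upper bound | Lower bound |
|---|---|---|---|
| GapCycle, $UH$ | one cycle | none | unbounded (Section 5) |
| $P_0$ or $P_{1/2}$ | one cycle | $O(m^2\log^2m)$ | $\Omega(m^2)$ |
| $\Phi_{b,\infty}$ | $b$ cycles | $O((m^2/b)\log^2m)$ | $\Omega(m^2/b)$ |
| SPO+, $S$ | convex | $O(m\log^2m)$ | $\Omega(m)$ |

The definitions of $R$, $S$ and $W$ make sense on any polytope, but the polynomial converse fails in that generality.

**Theorem 3** (Exponential looseness for linear programs)**.** *For every $k\ge1$ there is a polytope with at most $k(2k+1)$ facets, and a cost vector with a unique minimizer, for which every $K$-tight convex certificate has $K\ge2^k/7$.*

**Proof sketch.** Reflections describe a polygonal square-root function with $2^k$ vertices using $2k+1$ inequalities. Composing $k$ such functions gives a trade-off curve that rises almost evenly over $2^k$ dyadic scales. See Appendix A.9.

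# 5 EXAMPLES

Take two disjoint directed cycles with two arcs each. Supplies and lower bounds are zero. Capacities are $1$ on the first cycle and $M\ge1$ on the second. We write a cost vector by its values on the first arc of each cycle, with the other entries zero. In both examples, $x^\star=0$ and $\kappa=1/2$.

**Size of the bound.** Let $c=(1,1/M)$ and $\hat c=-c$. The predicted flow saturates both cycles and has regret $2$. Here $r_cH(h)=3/4$ and $\|\hat x-x^\star\|_1=U=2(M+1)$, so both bounds in (1) equal $3(M+1)$. In contrast, $r_cP_0(h)=3$, so Theorem 1(a) gives a bound of at most $6$ for every $M$. Since $W\le P_0$, the ratio $UH/W$ is unbounded.

**Choice of predictor.** Let $c=(1,1)$, and compare the predictions $(2,-1)$ and $(-2,1)$. The hinge $H$ prefers the first, whose regret is $M$. The second has regret $1$. Its margin vector is positive on the large cycle, so its value of $P_0$ does not depend on $M$. Thus training with $H$ satisfies no analogue of Corollary 1 with a factor depending only on $m$.

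# 6 LIMITATIONS

A factor $O(\log^2m)$ separates the upper and lower bounds, and the constants are not optimized. The converse finds large regret at some prediction and margin with the same direction $h$. It does not lower-bound the regret of the given prediction. Some condition on ties is needed, since $c=0$ gives $W\equiv0$. For $b>1$, we do not claim that evaluating (4) is cheaper than an MCF solve. The results require $\kappa>0$ and do not address statistical consistency. We report no experiments.

# 7 CONCLUSION

Weighting residual cycles by capacity gives regret bounds whose looseness depends only on the number of arcs. With $b$ cycles per subgradient, the best possible worst-case factor is $\widetilde\Theta(m^2/b)$. RatioCycle attains this order over the whole range from one cycle to SPO+.

## References

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

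Anonymous. GapCycle: Learning from residual cycles for minimum-cost flow. Submission to ICLR, 2027.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2), 2001.

S. Berden, A. Mahmutoğulları, D. Tsouros, and T. Guns. Solver-free decision-focused learning for linear optimization problems. *Advances in Neural Information Processing Systems*, 38, 2026.

P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. On circuit diameter bounds via circuit imbalances. In *IPCO*, 2022. arXiv:2111.07913.

A. N. Elmachtoub and P. Grigas. Smart "predict, then optimize". *Management Science*, 68(1), 2022.

H. Fawzi, J. Saunderson, and P. A. Parrilo. Semidefinite approximations of the matrix logarithm. *Foundations of Computational Mathematics*, 19, 2019.

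M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *IPCO*, 2017.

M. Huang and V. Gupta. Decision-focused learning with directional gradients. In *NeurIPS*, 2024.

V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *IPCO*, 2011.

H. Liu and P. Grigas. Risk bounds and calibration for a smart predict-then-optimize method. In *NeurIPS*, 2021.

N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, 4(4), 1979.

J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41(2), 1993.

C. Sun, S. Liu, and X. Li. Maximum optimality margin: A unified approach for contextual linear programming and inverse linear programming. In *ICML*, 2023.

C. Wallacher. A generalization of the minimum-mean cycle selection rule in cycle canceling algorithms. Manuscript, TU Braunschweig, 1989.

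B. Wan and M. Liu. A solver-free training method for predict-then-optimize. arXiv:2606.19587, 2026.

# A PROOFS

## A.1 Residual-Flow Preliminaries

We use three standard facts (Ahuja et al., 1993).

**Decomposition.** Every circulation is a nonnegative combination of cycles. By Carathéodory's theorem, their incidence vectors can be taken linearly independent. In particular, at most $2m$ cycles are needed.

**Lifting.** The map $d(\cdot)$ sends the feasible circulations onto $\mathcal X-x^\star$. The *lift* of $d\in\mathcal X-x^\star$ puts $[d_e]_+$ on $e^+$ and $[-d_e]_+$ on $e^-$. It is feasible, has at most $m$ positive entries, and has total mass $\|d\|_1\le U$.

**Potentials.** Adding $\pi_v-\pi_w$ to the weight of every residual arc $(v,w)$ leaves the weight of each circulation unchanged. Since $x^\star$ is optimal, suitable potentials give weights $\gamma$ with

$$\gamma\ge0,\qquad \gamma^\top y=c^\top d(y)\quad\text{for every circulation }y.\tag{5}$$

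Linear programming duality for $S(h)=\max\{-h^\top d(y):y\text{ feasible}\}$ gives weights $g$ with

$$\sum_r\rho_r[g_r]_+=S(h),\qquad g^\top y=-h^\top d(y)\quad\text{for every circulation }y.\tag{6}$$

## A.2 Proof of Proposition 1

Choose a vertex $y$ of $\mathcal Y_{b,D}$ attaining (4). Then $-d(y)$ is a subgradient. Write $y=\sum_{a=1}^J\delta_a\chi_{C_a}$ with $\delta_a>0$ and independent incidence vectors.

The number $J$ is at most the number of tight constraints in (3). Otherwise some nonzero perturbation of $(\delta_a)$ would preserve all tight constraints. Small multiples of it with either sign would keep $y$ in $\mathcal Y_{b,D}$, which is impossible at a vertex.

Each tight arc constraint contributes $m/b$ to $\sum_r y_r/\rho_r$, so at most $b$ are tight. If exactly $b$ are tight, then $y$ is supported on those arcs, and independence gives $J\le b$. Otherwise $J\le(b-1)+2$, or $J\le(b-1)+1$ when $D=\infty$. This proves part 1.

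For positive lengths $w$, decomposition shows that the circulations with $w^\top y\le1$ form the convex hull of $0$ and the vectors $\chi_C/(w^\top\chi_C)$. Hence $P_\omega(h)$ is the maximum of $-h^\top d(y)$ over circulations with

$$\omega\sum_r\frac{y_r}{U}+(1-\omega)\sum_r\frac{y_r}{m\rho_r}\le1.$$

For $b=1$ the arc constraints in (3) are redundant. Thus $P_0=\Phi_{1,\infty}$ and $\Phi_{1,U}\le P_\omega$. The identity $P_1=UH$ holds by definition.

By duality, there are $\alpha_1,\alpha_2\ge0$ with sum $\Phi_{1,U}(h)$ such that every circulation satisfies

$$-h^\top d(y)\le\alpha_1\sum_r\frac{y_r}{U}+\alpha_2\sum_r\frac{y_r}{m\rho_r}.$$

Taking $\omega=\alpha_1/(\alpha_1+\alpha_2)$, or any $\omega$ if the sum is zero, gives $P_\omega(h)\le\Phi_{1,U}(h)$. Finally, the lengths defining $P_{1/2}$ are at least half those defining any $P_\omega$, so $P_{1/2}\le2\min_\omega P_\omega$. □

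## A.3 The Forward Inequalities

Let $\hat x$ minimize $(h+\lambda c)^\top x$ for some $\lambda>0$, and put $d=\hat x-x^\star$. Comparing $\hat x$ with $x^\star$ gives

$$\lambda c^\top d\le-h^\top d.\tag{7}$$

This proves $W\le S$. If $D\ge\|d\|_1$, the lift of $d$ satisfies (3), so the right side of (7) is at most $\Phi_{b,D}(h)$. Taking $\lambda=\kappa/r_c$ proves the first inequality of Theorem 1(a). If $D\ge U$, every lift satisfies (3), so $S\le\Phi_{b,D}$.

Now let $y=\sum_a\delta_a\chi_{C_a}\in\mathcal Y_{b,D}$. The circulation $(b/m)y$ is feasible, so $-h^\top d(y)\le(m/b)S(h)$. For finite $D$, we also have

$$-h^\top d(y)\le H(h)\sum_a\delta_a|C_a|\le DH(h).$$

This proves all of Theorem 1 except $S\le\Lambda W$.

## A.4 The Trade-off Curve

Fix $h$. For $t\ge0$, define

$$\varphi(t)=\max\{-h^\top d:\ d\in\mathcal X-x^\star,\ c^\top d\le t\}.$$

This function is continuous, concave, nondecreasing and piecewise linear. It equals $S(h)$ for large $t$. The hypothesis of Theorem 1(b) gives $\varphi(0)=0$. Write $\varphi'_-$ for the left derivative.

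**Lemma 1** (Slope formula)**.** *On any polytope, $W(h)=\sup_{t>0}t\varphi'_-(t)$. Consequently, for $0<t_1\le t_2$,*

$$\varphi(t_2)-\varphi(t_1)\le W(h)\ln(t_2/t_1).\tag{8}$$

*Proof.* Suppose $\lambda=\varphi'_-(t)>0$, and let $d$ attain $\varphi(t)$. Since $\varphi(t')<\varphi(t)$ for $t'<t$, we have $c^\top d=t$. For any $d'\in\mathcal X-x^\star$, concavity gives

$$-h^\top d'\le\varphi(c^\top d')\le-h^\top d+\lambda(c^\top d'-t).$$

Thus $x^\star+d$ is optimal for $h+\lambda c$, and $W(h)\ge\lambda t$.

Conversely, let $x^\star+d$ be optimal for $h+\lambda c$, where $\lambda>0$ and $t=c^\top d>0$. If $d'$ attains $\varphi(t')$ with $t'<t$, then

$$\varphi(t')-\lambda t'\le-(h+\lambda c)^\top d'\le-(h+\lambda c)^\top d\le\varphi(t)-\lambda t.$$

Hence $\lambda\le\varphi'_-(t)$, which proves the formula. Integration gives (8). □

## A.5 Counting Critical Scales

If $S(h)=0$, there is nothing left to prove. By homogeneity, assume $S(h)=1$. Take $\gamma$ and $g$ from (5) and (6), and set

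$$\varepsilon=\frac1{6(N_0+1)},\qquad B=\frac{2mn^2}{\varepsilon},\qquad \eta_r=\min\Big\{\rho_r,\frac1{|g_r|}\Big\},$$

where $1/0=\infty$. Then $0<\eta_r<\infty$ and $\Lambda=6N_0\ln B$.

For integers $i,j$, let $Z(i,j)$ be the graph on all $n$ nodes with arcs

$$\{r\in E_R:\ \eta_r\ge B^i,\ \gamma_r\le B^j\}.$$

It shrinks as $i$ increases and grows as $j$ increases. An arc is *$i$-narrow* if $B^i\le\eta_r<B^{i+2}$, and *$i$-wide* if $\eta_r\ge B^{i+2}$. It has *cost level $j$* if $B^{j-1}<\gamma_r\le B^j$. Each arc is narrow for exactly two values of $i$ and has at most one cost level.

Call the pair $(i,j)$ *critical* if one of the following holds.

- **(C1)** Some $i$-narrow arc has cost level $j$.
- **(C2)** There are a head $p$ of an $i$-narrow arc and a tail $q$ of an $i$-narrow arc such that $p$ reaches $q$ in $Z(i+2,j)$ but not in $Z(i+2,j-1)$, and $q$ reaches $p$ in $Z(i,j)$.

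Every node is understood to reach itself. An integer is a *critical scale* if it equals $i+j$ for some critical pair.

**Lemma 2** (Few critical scales)**.** *There are at most $N_0$ critical pairs.*

*Proof.* At most $4m$ pairs satisfy (C1).

For a pair satisfying (C2), choose $p$, $q$ and a path from $p$ to $q$ in $Z(i+2,j)$. The path contains an arc $r$ of cost level $j$. Let $v$ be its tail. Let $Q$ and $Q'$ be the strongly connected components of $v$ in $Z(i+2,j)$ and $Z(i,j)$, respectively. Then $Q\subseteq Q'$. Since $q$ reaches $p$ in $Z(i,j)$, both $p$ and $q$ belong to $Q'$.

*Case 1: $|Q'|\ge2|Q|$.* Charge the pair to $r$. This arc determines $j$ and $v$. As $i$ increases, the size of the component of $v$ in $Z(i,j)$ is nonincreasing and stays between $1$ and $n$. At each charge, it drops by a factor of at least two between $i$ and $i+2$. Thus $r$ receives at most $\log_2n$ charges for each parity of $i$. This case accounts for at most $4m\log_2n$ pairs.

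*Case 2: $|Q'|<2|Q|$.* For every $w\in Q$, the graph $Z(i+2,j)$ contains paths from $p$ to $w$ and from $w$ to $q$. At least one of these two connections is absent from $Z(i+2,j-1)$. Since $|Q|/2>|Q'|/4$, passing from $Z(i+2,j-1)$ to $Z(i+2,j)$ has at least one of the following effects:

- more than $|Q'|/4$ nodes of $Q'$ become reachable from $p$;
- more than $|Q'|/4$ nodes of $Q'$ become able to reach $q$.

Charge the pair to the head label $(i,p)$ if the first effect occurs, and to the tail label $(i,q)$ otherwise. There are at most $4m$ labels of each kind.

Fix a head label $(i,p)$. The sets of newly reachable nodes for different $j$ are disjoint. The corresponding sets $Q'$ are nested, because each is the component of $p$ in $Z(i,j)$. Consider the charges with $2^\ell\le|Q'|<2^{\ell+1}$. They give disjoint sets of more than $2^{\ell-2}$ nodes, all inside one set of fewer than $2^{\ell+1}$ nodes. There are therefore at most seven such charges.

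Summing over $\ell$ gives at most $7\log_2(2n)$ charges per head label. Reversing all arcs gives the same bound for tail labels. The total is at most

$$4m+4m\log_2n+56m\log_2(2n)=N_0.\qquad\square$$

## A.6 Rerouting Between Critical Scales

**Lemma 3** (Near-flatness)**.** *Let $s\le s'$ be integers such that $(s,s']$ contains no critical scale. Then*

$$\varphi(B^{s'})\le\varphi(B^{s+2})+3\varepsilon.$$

*Proof.* Choose a feasible circulation $y$ with $\gamma^\top y\le B^{s'}$ and $g^\top y=\varphi(B^{s'})\ge0$. By (6),

$$\sum_r[-g_r]_+y_r\le\sum_r[g_r]_+y_r\le1.$$

Hence $|g_r|y_r\le1$ for every $r$, and so $y\le\eta$.

Decompose $y$ into at most $2m$ cycles. Consider one cycle $C$, carrying flow $\delta>0$, and choose $i$ with $B^i\le\delta<B^{i+1}$. Each $r\in C$ satisfies $\eta_r\ge\delta$. Since $\gamma\ge0$, it also satisfies $\delta\gamma_r\le B^{s'}$. Thus $C$ lies in $Z(i,s'-i)$.

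If $C$ has no $i$-narrow arc, discard it. Otherwise, list its $i$-narrow arcs in cyclic order as $r_1,\dots,r_k$, where $k\le n$. Let $p_a$ be the head of $r_a$ and $q_a$ the tail of $r_{a+1}$, with indices modulo $k$. We claim that, for every integer $j$ with $s-i\le j\le s'-i$,

$$r_a\in Z(i,j)\quad\text{and}\quad p_a\text{ reaches }q_a\text{ in }Z(i+2,j)\qquad(1\le a\le k).\tag{9}$$

For $j=s'-i$, the cycle $C$ itself proves (9). Suppose (9) holds for some $j>s-i$. The pair $(i,j)$ is not critical. Since (C1) fails, each $r_a$ lies in $Z(i,j-1)$. The arcs and paths in (9) form a closed walk in $Z(i,j)$, so $q_a$ reaches $p_a$ there. Since (C2) fails, $p_a$ reaches $q_a$ in $Z(i+2,j-1)$. The claim follows by downward induction.

Apply (9) with $j=s-i$, choosing simple paths, and replace $C$ by the resulting closed walk with the same flow $\delta$. This walk has at most $n^2$ arc traversals. It traverses each $r_a$ once, and all its other arcs are $i$-wide. Treat every cycle in this way, each with its own $i$, and let $y'$ be the resulting circulation.

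*Cost.* Each traversal in a new walk costs at most $B^{i+1}B^{s-i}=B^{s+1}$. Therefore

$$\gamma^\top y'\le2mn^2B^{s+1}\le B^{s+2}.$$

*Capacity.* Narrow traversals are inherited from $y$. A wide traversal of $r$ carries $\delta\le\eta_r/B\le\rho_r/B$. Therefore

$$y'_r\le y_r+2mn^2\rho_r/B\le(1+\varepsilon)\rho_r.$$

*Gain.* Only wide traversals were removed or added, at most $4mn^2$ in total. Each changes the gain by at most $\delta|g_r|\le\eta_r|g_r|/B\le1/B$. Therefore

$$g^\top y'\ge\varphi(B^{s'})-2\varepsilon.$$

The circulation $y'/(1+\varepsilon)$ is thus feasible and has cost at most $B^{s+2}$. Using $\varphi\le1$, we obtain

$$\varphi(B^{s+2})\ge\frac{\varphi(B^{s'})-2\varepsilon}{1+\varepsilon}\ge\varphi(B^{s'})-3\varepsilon.\qquad\square$$

## A.7 Proof of Theorem 1

Let $s_1<\dots<s_N$ be the critical scales. By Lemma 2, $N\le N_0$. Extend the list by arbitrary integers to $s_0<s_1<\dots<s_{N+1}$, and put $F(s)=\varphi(B^s)$.

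The interval $(s_k,s_{k+1}-1]$ contains no critical scale, so Lemma 3 gives

$$F(s_{k+1}-1)\le F(s_k+2)+3\varepsilon\qquad(0\le k\le N).$$

By (8),

$$F(s_k+2)\le F(s_k-1)+3W(h)\ln B\qquad(1\le k\le N).$$

Chaining these inequalities yields

$$F(s_{N+1}-1)\le F(s_0+2)+3NW(h)\ln B+3(N+1)\varepsilon.$$

Let $s_0\to-\infty$ and $s_{N+1}\to\infty$. Then $F(s_0+2)\to\varphi(0)=0$ and $F(s_{N+1}-1)\to1$. The last term is at most $1/2$. Hence

$$S(h)=1\le6N_0W(h)\ln B=\Lambda W(h).$$

Together with Appendix A.3, this proves the theorem. □

## A.8 Proof of Theorem 2

**Lemma 4** (Subgradient test)**.** *On any polytope, let $\Psi$ be convex with $W\le\Psi\le KW$, and let $-v\in\partial\Psi(h^0)$. Then*

$$-v^\top h^0\ge W(h^0),\qquad -v^\top h\le KW(h)\quad\text{for all }h.$$

*Proof.* Since $W(0)=0$, we have $\Psi(0)=0$. The subgradient inequality at $0$ gives $-v^\top h^0\ge\Psi(h^0)\ge W(h^0)$. At $\tau h$ with $\tau>0$, it gives

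$$\tau KW(h)\ge\Psi(h^0)-v^\top(\tau h-h^0).$$

Divide by $\tau$ and let $\tau\to\infty$. □

**The network.** Take nodes $w_0,w_1$ and $p_i,q_i$ for $1\le i\le k$. Supplies and lower bounds are zero. For each $i$, add four arcs of capacity one:

- a *direct* arc $p_i\to q_i$ of cost $2^{k+1}$;
- a *return* arc $q_i\to p_i$ of cost zero;
- arcs $p_i\to w_0$ and $w_1\to q_i$ of cost zero.

Add $k$ parallel arcs $w_0\to w_1$ of capacity $k$, where the $j$th has cost $2^j$. There are $5k$ arcs in total.

Every cycle uses exactly one return arc, whose subscript $i$ we call the cycle's *index*. For $j\le k$, let $C_{ij}$ be the cycle of index $i$ through the $j$th parallel arc. Let $C_{i,k+1}$ be the one through the direct arc. These are all the cycles, and $C_{ij}$ costs $2^j$. Hence $x^\star=0$ is the unique optimum. The feasible flows are exactly the sums $\sum_{i,j}\alpha_{ij}a_{C_{ij}}$ with $\alpha\ge0$ and $\sum_j\alpha_{ij}\le1$ for each $i$.

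**The first margin vector.** Let $h^0$ equal $-1$ on the direct arcs and zero elsewhere. For $\lambda=2^{-(k+1)}$, saturating all the cycles $C_{i,k+1}$ is optimal under $h^0+\lambda c$. Thus $W(h^0)\ge k$.

Let $\Psi$ be a $K$-tight convex certificate, and take $-v\in\partial\Psi(h^0)$. By Lemma 4, the entries of $v$ on the direct arcs sum to at least $k$. For a coordinate vector $\mathbf 1_e$, we have $W(\mathbf 1_e)\le S(\mathbf 1_e)=0$, so the same lemma gives $v\ge0$.

If $\Psi$ is a $b$-cycle certificate, choose $v$ spanned by at most $b$ cycle directions, and let $I$ be the set of their indices. Otherwise let $I=\{1,\dots,k\}$. In both cases $I$ is nonempty, and $v$ vanishes on the return arcs with index outside $I$.

**The second margin vector.** Let $h^I$ equal $-j$ on the $j$th parallel arc, $-(k+1)$ on every direct arc, $k+1$ on the return arcs with index outside $I$, and zero elsewhere. The properties of $v$ give

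$$-v^\top h^I\ge k(k+1).$$

Consider an optimal flow for $h^I+\lambda c$, with $\lambda>0$. Cycles with index outside $I$ have positive weight and carry no flow. For $i\in I$, the cycle $C_{ij}$ has weight $-j+\lambda2^j$. If it carries flow, moving that flow to $C_{i,j-1}$, or deleting it when $j=1$, cannot reduce the objective. This forces $\lambda2^j\le2$.

Each index carries at most one unit of flow, so $W(h^I)\le2|I|$. Lemma 4 now gives

$$K\ge\frac{k(k+1)}{2|I|}.$$

The bounds $|I|\le k$ and $|I|\le b$ prove the two claims. □

## A.9 Proof of Theorem 3

**A polygon with a short description.** Let $N=2^k$. For $\mu>1$, define

$$\mathcal K_\ell=\operatorname{cone}\{(\mu^j,1,\mu^{-j}):0\le j<2^\ell\}.$$

Then $\mathcal K_0=\{\alpha(1,1,1):\alpha\ge0\}$. With $L=2^{\ell+1}-1$, we claim that

$$\mathcal K_{\ell+1}=\{z+\theta(1,0,-\mu^{-L}):\ z\in\mathcal K_\ell,\ 0\le\theta\le\mu^Lz_3-z_1\}.\tag{10}$$

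The linear map $\sigma z=(\mu^Lz_3,z_2,\mu^{-L}z_1)$ sends generator $j$ to generator $L-j$. Also, $\mu^Lz_3-z_1\ge0$ on $\mathcal K_\ell$. The right side of (10) is a convex cone, and it is the union of the segments $[z,\sigma z]$ over $z\in\mathcal K_\ell$. It therefore contains every generator of $\mathcal K_{\ell+1}$ and is contained in $\mathcal K_{\ell+1}$. This proves (10).

Slicing $\mathcal K_k$ at $z_3=1$ describes the polygon

$$\Pi(\mu)=\operatorname{conv}\{(\mu^{2j},\mu^j):0\le j<N\}$$

using equations, $2k+1$ inequalities, and auxiliary variables $\alpha,\theta_1,\dots,\theta_k\ge0$. Since $z_1=\alpha+\sum_\ell\theta_\ell$ and $z_2=\alpha$, the auxiliary variables are bounded. They are uniquely determined when $z_1=z_2=1$.

**The polytope.** Put $\mu_i=2^{1/2^i}$. Let $\mathcal X$ consist of $t_0,\dots,t_k$ and all auxiliary variables, subject to

$$(t_{i-1},t_i)\in\Pi(\mu_i)\qquad(1\le i\le k).$$

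This polytope has at most $k(2k+1)$ facets. Let $c^\top x=t_0$ and $h^\top x=-t_k$. The minimum $t_0=1$ forces every $t_i=1$, so the minimizer $x^\star$ is unique.

The upper boundary of $\Pi(\mu_i)$ is the increasing piecewise-linear interpolant of its vertices. The lower boundary is the increasing chord between the first and last vertex. Since $\mu_i=\mu_{i+1}^2$, each interpolant maps its breakpoints to those of the next. For a given $t_0$, the largest $t_k$ therefore lies on the interpolant of the points $(2^j,2^{j/N})$, $0\le j<N$. The smallest lies on the chord joining the first and last of these points.

It follows that $S(h)=2^{(N-1)/N}-1\ge\sqrt2-1$. By Lemma 1,

$$W(h)=\max_{1\le j<N}(2^j-1)\,\frac{2^{j/N}-2^{(j-1)/N}}{2^{j-1}}\le\frac{4\ln2}{N}.$$

**The certificate.** Let $\lambda=S(h)/(2^{N-1}-1)$ be the slope of the chord, and put $h^0=-\lambda c$. Every feasible point is optimal for $h^0+\lambda c=0$, so $W(h^0)\ge S(h)$.

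The chord bound says that $-h^\top d\ge\lambda c^\top d$ on $\mathcal X-x^\star$. Hence $S(h^0-h)=0$. Inequality (7) holds on any polytope, so $W(h^0-h)=0$ as well.

For a $K$-tight convex certificate $\Psi$, take $-v\in\partial\Psi(h^0)$. Lemma 4 gives $-v^\top(h^0-h)\le0$, and then

$$\sqrt2-1\le W(h^0)\le-v^\top h^0\le-v^\top h\le KW(h)\le\frac{4K\ln2}{N}.$$

Thus $K\ge N/7=2^k/7$. □
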